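# A PRINCIPAL MINOR CRITERION FOR STRONG $P$ TENSORS AND THE COMPLEXITY OF RECOGNIZING THEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wang proved that a potential reduction method converges for tensor complementarity problems with a strong $P$ tensor, and asked how such tensors can be recognized. We prove that $\mathcal A$ is a strong $P$ tensor if and only if every principal minor of the Jacobian of $\mathcal Ax^{m-1}$ is nonnegative on $\mathbb R^n$ and is not identically zero on the coordinate subspace with the same index set. The criterion follows from a global univalence theorem for polynomial maps of $\mathbb R^n$ that allows singular Jacobians. Among tensors whose Jacobian is everywhere a $P_0$ matrix, it shows that the $P$ property, the strong $P$ property and global unique solvability coincide. We also prove that recognition is $\forall\mathbb R$-complete for every fixed even order $m\ge4$, even for symmetric nonnegative tensors arbitrarily close to the identity tensor.

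## 1. Introduction

The tensor complementarity problem (TCP) arises from the linear complementarity problem when the matrix is replaced by a tensor; see [12] for a survey. For a matrix, three properties are equivalent: all principal minors are positive, no nonzero vector has its sign reversed [10], and the complementarity problem has exactly one solution for every constant term [17]. The first property is the one used as a test.

For tensors the picture is less complete. Song and Qi [21] used the second property to define $P$ tensors. Che, Qi and Wei [6] studied TCPs with diagonalizable and positive definite tensors. Bai, Huang and Wang [2] showed that a $P$ tensor need not give a unique solution, and introduced strong $P$ tensors, which do. Their definition is an inequality for all pairs of points.

The same classes appear in the analysis of algorithms. Zhang, Chen and Zhao [23] gave a potential reduction method for diagonalizable and positive definite tensors. Liu and Wang [14] extended its convergence to strong $P$ tensors and asked how these can be recognized effectively. The classical Jacobian tests leave a gap here. For a map to be a $P$-function, positive principal minors are sufficient [11] and nonnegative ones are necessary [15]. For polynomial maps, injectivity already follows if the leading principal minors vanish nowhere [5, 8]. But vanishing minors are unavoidable for tensors. In order at least four and dimension at least two, the Jacobian of every diagonalizable tensor is singular along hyperplanes.

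In this paper we close this gap for polynomial maps of $\mathbb R^n$. The main result, Theorem 3.4, characterizes strong $P$ tensors by principal minors. The minors may have real zeros, and no growth or properness condition is assumed. The proof combines the coordinate-by-coordinate elimination of [5, 8] and a parity argument of the kind used in [3] with a dichotomy along axis-parallel lines. Closest in spirit is the theorem of Slot, Steurer and Wiedmer [20] that a convex polynomial either has a direction of linearity or has a strongly convex lower bound, according to whether its Hessian determinant vanishes identically. Our theorem uses neither convexity nor symmetry.

We then determine the complexity of recognition. It is coNP-complete for matrices [7], and coNP-hardness for symmetric quartic tensors follows from the work of Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1] on convexity. Building on their construction and on a repeated squaring device of the kind used in [19], we prove $\forall\mathbb R$-completeness in every even order $m\ge4$. The hardness extends to every condition that covers the symmetric strictly positive definite tensors and guarantees either unique solvability or nonsingular Newton systems.

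Section 2 collects definitions and known results. Section 3 proves the univalence theorem, the criterion and the complexity results. Section 4 gives examples, and Section 5 concludes.

## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$, $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm. For $m\ge2$, let $\mathbb R^{[m,n]}$ be the space of real tensors of order $m$ and dimension $n$, and let $\mathcal I$ be the identity tensor. To $\mathcal A\in\mathbb R^{[m,n]}$ we attach the map
$$F(x)=\mathcal Ax^{m-1},\qquad F_i(x)=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},$$
its Jacobian $J(x)$, and the form $\mathcal Ax^m=x^\top F(x)$. Every form $p$ of degree $m$ equals $\mathcal Ax^m$ for a unique symmetric $\mathcal A$, and then $F=\nabla p/m$.

The problem TCP$(\mathcal A,q)$ asks for $x$ with
$$x\ge0,\qquad F(x)+q\ge0,\qquad x^\top(F(x)+q)=0.$$
At a point $(x,y)>0$, the potential reduction method of [14, 23] solves a linear system with the matrix
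$$\begin{bmatrix}\operatorname{diag}(y)&\operatorname{diag}(x)\\-J(x)&I\end{bmatrix}.\tag{1}$$
Every $(x,y)>0$ is strictly feasible for one constant term, namely $q=y-F(x)$.

**Definition 2.1.** A map $G:\mathbb R^n\to\mathbb R^n$ is a *$P$-function* if $\max_i(x_i-y_i)(G_i(x)-G_i(y))>0$ whenever $x\ne y$. A tensor $\mathcal A$ is

(i) *positive definite* if $\mathcal Ax^m>0$ for all $x\neq0$;

(ii) *strictly positive definite* if $(x-y)^\top(F(x)-F(y))>0$ for all $x\ne y$;

(iii) a *$P$ tensor* if $\max_i x_iF_i(x)>0$ for all $x\ne0$;

(iv) a *strong $P$ tensor* if $F$ is a $P$-function;

(v) *globally uniquely solvable* if TCP$(\mathcal A,q)$ has exactly one solution for every $q$.

Property (ii) implies (iv), and each of (i) and (iv) implies (iii). A *$P_0$ matrix* is a matrix whose principal minors are all nonnegative.

**Definition 2.2.** Let $G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, and let $\alpha\subseteq[n]$ be nonempty with complement $\bar\alpha$. Put
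$$\Delta_\alpha(x)=\det\big(\partial G_i(x)/\partial x_j\big)_{i,j\in\alpha},\qquad \Delta_\emptyset=1.$$
Write $x=(u,c)$ with $u\in\mathbb R^\alpha$ and $c\in\mathbb R^{\bar\alpha}$. For fixed $c$, the map $u\mapsto G_\alpha(u,c)$ of $\mathbb R^\alpha$ is a *slice* of $G$. Its Jacobian determinant is $\Delta_\alpha(\cdot,c)$. The slice for $\alpha=[n]$ is $G$ itself. For a tensor, these terms refer to $G=F$.

**Theorem 2.3** [15]. *The Jacobian of a continuously differentiable $P$-function on $\mathbb R^n$ is everywhere a $P_0$ matrix.*

**Theorem 2.4** [2]. *Every strong $P$ tensor is globally uniquely solvable.*

The next two facts are standard. For algebraic and semialgebraic sets we refer to [4].

**Lemma 2.5.** *Let $G$ be a smooth map from a nonempty open subset of $\mathbb R^k$ to $\mathbb R^k$ whose Jacobian determinant vanishes identically. Then $G$ is constant on some infinite set, and its image has empty interior.*

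*Proof.* For the first claim, apply the constant rank theorem near a point of maximal rank. The second follows from Sard's theorem. ∎

**Lemma 2.6.** *Let $Y\subset\mathbb R^n$ be an irreducible real algebraic set of dimension one, and let $h$ be a real polynomial that is not constant on $Y$. Then each set $Y\cap\{h=s\}$ is finite. Apart from finitely many $s\in\mathbb R$, the cardinalities of these sets have the same parity.*

*Proof.* The complex Zariski closure of $Y$ is an irreducible complex curve. It is invariant under conjugation, and its set of real points is $Y$ [22]. On this curve the fibres of $h$ are finite, and all but finitely many have the same cardinality. For real $s$, the nonreal points of the fibre occur in conjugate pairs. ∎

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to deciding existential sentences over the reals. Its complementary class $\forall\mathbb R$ contains coNP.

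**Theorem 2.7** [18]. *Deciding whether given integer polynomials of degree at most two have a common zero in the closed unit ball is $\exists\mathbb R$-complete.*

Applying the lower bound of [13] to a sum of squares gives the following.

**Theorem 2.8** [13]. *There is a polynomial $\pi$ with positive integer coefficients and the following property. If integer quadratic forms of total encoding length $L$ have no common zero on the unit sphere, then at each point of the sphere one of them has absolute value at least $8^{-2^{\pi(L)}}$.*

## 3. Main results

We first treat arbitrary polynomial maps, then specialize to tensors, and finally study the cost of the resulting test.

### 3.1. A univalence theorem for polynomial maps

**Lemma 3.1.** *Let $C\subset\mathbb R^n$ be a real algebraic set. Suppose that a coordinate $x_i$ maps $C$ homeomorphically onto $\mathbb R$, with inverse $\gamma$. If $h$ is a polynomial and $h\circ\gamma$ is weakly monotone, then $h\circ\gamma$ is either constant or a bijection of $\mathbb R$.*

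*Proof.* The set $C$ has dimension one, so it has an irreducible component $Y$ of dimension one. The coordinate $x_i$ is injective on the infinite set $Y$. Hence infinitely many of its level sets on $Y$ have exactly one point, and the parity in Lemma 2.6 is odd. Therefore $x_i(Y)$ omits only finitely many reals, so $Y$ is dense in $C$. Since $Y$ is closed, $Y=C$.

Suppose that $h$ is not constant on $C$. Its level sets are finite by Lemma 2.6, so $h\circ\gamma$ is strictly monotone. The same parity argument shows that $h(C)$ omits only finitely many reals. As $h(C)$ is an interval, it equals $\mathbb R$. ∎

**Theorem 3.2.** *For a polynomial map $G:\mathbb R^n\to\mathbb R^n$, the following are equivalent.*

(i) *Every slice of $G$ is injective.*

(ii) *Every slice of $G$ is a homeomorphism of its space $\mathbb R^\alpha$ onto itself.*

(iii) *For every nonempty $\alpha\subseteq[n]$, the minor $\Delta_\alpha$ does not take both signs on $\mathbb R^n$, and $\Delta_\alpha(\cdot,c)\not\equiv0$ for every $c\in\mathbb R^{\bar\alpha}$.*

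*Proof.* Clearly (ii) implies (i). Assume (i). Then $x\mapsto(G_\alpha(x),x_{\bar\alpha})$ is a continuous injection of $\mathbb R^n$, so its local degree is constant. This degree is the sign of $\Delta_\alpha$ wherever $\Delta_\alpha\ne0$. Also $\Delta_\alpha(\cdot,c)\not\equiv0$ by Lemma 2.5. This proves (iii).

We prove that (iii) implies (ii) by induction on $n$. Slices inherit (iii), so we may assume that those of dimension less than $n$ are homeomorphisms. For $n=1$ this assumption is empty. By invariance of domain, it remains to show that $G$ is bijective.

*Step 1: monotonicity along curves.* Fix $i\in[n]$. Let $\Phi$ be the map obtained from $G$ by replacing $G_i$ with $x_i$. The slices with index set $[n]\setminus\{i\}$ are bijective, so $\Phi$ is a continuous bijection of $\mathbb R^n$ and hence a homeomorphism. Its Jacobian determinant is $\Delta_{[n]\setminus\{i\}}$. Write points as $(b,t)$, where $t$ is the $i$-th coordinate. Then
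$$G\circ\Phi^{-1}(b,t)=(b,\varphi(b,t))$$
for a continuous function $\varphi$.

Let $Z=\Phi(\{\Delta_{[n]\setminus\{i\}}=0\})$. Outside $Z$, the inverse function theorem and the chain rule give
$$\frac{\partial\varphi}{\partial t}(b,t)=\frac{\Delta_{[n]}(x)}{\Delta_{[n]\setminus\{i\}}(x)},\qquad x=\Phi^{-1}(b,t).$$
By (iii), this quotient is always nonnegative or always nonpositive.

The set $Z$ is semialgebraic of dimension less than $n$. Hence, for a dense set of $b$, it meets $\{b\}\times\mathbb R$ in finitely many points. For those $b$, the function $\varphi(b,\cdot)$ is weakly monotone, in a direction independent of $b$. By continuity the same holds for every $b$.

*Step 2: a dichotomy for lines.* Let $\ell=\{b\}\times\mathbb R$ be a line parallel to the $i$-th axis. The set
$$G^{-1}(\ell)=\Phi^{-1}(\{b\}\times\mathbb R)$$
is algebraic, and $x_i$ maps it homeomorphically onto $\mathbb R$. Apply Lemma 3.1 with $h=G_i$. Either $G$ maps $G^{-1}(\ell)$ bijectively onto $\ell$, or it maps this whole curve to a single point.

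*Step 3: propagation.* Let $U$ be the set of points with exactly one preimage under $G$. In the first case of Step 2, $\ell\subseteq U$. In the second case, one point of $\ell$ has infinitely many preimages and the others have none, so $\ell\cap U=\emptyset$. Since $i$ was arbitrary, every axis-parallel line that meets $U$ lies in $U$. Any two points are joined by a path of axis-parallel segments. Thus $U=\emptyset$ or $U=\mathbb R^n$.

Finally, choose $x$ with $\Delta_{[n]}(x)\neq0$ and an axis-parallel line $\ell$ through $G(x)$. The map $G$ is injective near $x$, so it is not constant on the curve $G^{-1}(\ell)$. Hence $\ell\subseteq U$, and $U=\mathbb R^n$. ∎

**Theorem 3.3.** *A polynomial map $G:\mathbb R^n\to\mathbb R^n$ is a $P$-function if and only if, for every nonempty $\alpha\subseteq[n]$, we have $\Delta_\alpha\ge0$ on $\mathbb R^n$ and $\Delta_\alpha(\cdot,c)\not\equiv0$ for every $c\in\mathbb R^{\bar\alpha}$.*

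*Proof.* The slices of a $P$-function are injective. Necessity therefore follows from Theorem 2.3 and Lemma 2.5.

For sufficiency, suppose that $x\neq y$ and $(x_i-y_i)(G_i(x)-G_i(y))\le0$ for all $i$. Let $\alpha=\{i:x_i\ne y_i\}$, and put
$$d_i=-\frac{G_i(x)-G_i(y)}{x_i-y_i}\ge0\quad(i\in\alpha),\qquad d_i=0\quad(i\notin\alpha).$$
The principal minors of the Jacobian of $\widehat G(w)=G(w)+\operatorname{diag}(d)w$ are
$$\widehat\Delta_\beta=\sum_{\gamma\subseteq\beta}\Delta_\gamma\prod_{i\in\beta\setminus\gamma}d_i\ \ge\ \Delta_\beta\ \ge\ 0.$$
So $\widehat G$ satisfies Theorem 3.2(iii), and its slices are injective. This contradicts $x_{\bar\alpha}=y_{\bar\alpha}$ and $\widehat G_\alpha(x)=\widehat G_\alpha(y)$. ∎

### 3.2. The criterion for strong $P$ tensors

For tensors, the nonvanishing condition has to be checked only at $c=0$.

**Theorem 3.4.** *For $\mathcal A\in\mathbb R^{[m,n]}$, the following are equivalent.*

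(a) *$\mathcal A$ is a strong $P$ tensor.*

(b) *For every nonempty $\alpha\subseteq[n]$,*
$$\Delta_\alpha\ge0\ \text{ on }\mathbb R^n\qquad\text{and}\qquad\Delta_\alpha(\cdot,0)\not\equiv0\ \text{ on }\mathbb R^\alpha.$$

(c) *$J(x)$ is a $P_0$ matrix for all $x\in\mathbb R^n$, and $\mathcal A$ is a $P$ tensor.*

(d) *$J(x)$ is a $P_0$ matrix for all $x\in\mathbb R^n$, and $\mathcal A$ is globally uniquely solvable.*

(e) *$J(x)$ is a $P_0$ matrix for all $x\in\mathbb R^n$, and for every $q$ the solution set of TCP$(\mathcal A,q)$ is finite, possibly empty.*

*Proof.* (b)⇒(a). The minor $\Delta_\alpha$ is a form of degree $|\alpha|(m-2)$. For fixed $c$, the part of $\Delta_\alpha(u,c)$ of this degree in $u$ is $\Delta_\alpha(u,0)$. Hence $\Delta_\alpha(\cdot,c)\not\equiv0$ for all $c$, and Theorem 3.3 applies.

Theorems 2.3 and 2.4 show that (a) implies (c) and (d). Clearly (d) implies (e).

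(c)⇒(b). Let $G(u)=F_\alpha(u,0)$. For each $u\ne0$ there is $i\in\alpha$ with $u_iG_i(u)>0$. Thus $(1-\lambda)G(u)+\lambda u\neq0$ for $\|u\|=1$ and $\lambda\in[0,1]$. So $G$ has degree one on the unit ball with respect to $0$, and its image contains a neighbourhood of $0$. By Lemma 2.5, $\Delta_\alpha(\cdot,0)\not\equiv0$.

(e)⇒(b). Suppose that $\Delta_\alpha(\cdot,0)\equiv0$. By Lemma 2.5, $F_\alpha(\cdot,0)$ has a constant value $b$ on an infinite set $S\subset(0,1)^\alpha$. Put $q_\alpha=-b$. Choose $q_{\bar\alpha}$ so large that $F_{\bar\alpha}(u,0)+q_{\bar\alpha}\ge0$ on $S$. Then $(u,0)$ solves TCP$(\mathcal A,q)$ for every $u\in S$, contrary to (e). ∎

**Remark 1.** (i) By Jacobi's criterion, $\Delta_\alpha(\cdot,0)\not\equiv0$ means that the forms $F_i(u,0)$, $i\in\alpha$, are algebraically independent. A $P_0$ matrix is a $P$ matrix exactly when the rows of each principal submatrix are linearly independent. Theorem 3.4 extends this statement to tensors, with algebraic independence in place of linear independence.

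(ii) It is shown in [14] that neither the positive definite tensors nor the strong $P$ tensors contain the other class. By (c), their intersection consists exactly of the positive definite tensors whose Jacobian is everywhere a $P_0$ matrix.

Condition (b) gives the following test for a rational tensor.

**Algorithm 3.1** (Recognition of a strong $P$ tensor).

**Step 0.** Choose $\delta\in(0,1)$ and an integer $N\ge mn2^n/\delta$. Draw $\xi$ uniformly from $\{1,\dots,N\}^n$.

**Step 1.** Compute the $2^n-1$ numbers $\Delta_\alpha(\xi_\alpha,0)$. If one of them is not positive, answer "no".

**Step 2.** Decide whether all the forms $\Delta_\alpha$ are nonnegative. Answer "yes" if they are, and "no" otherwise.

**Remark 2.** The answer "yes" is always correct. A nonzero polynomial of degree at most $n(m-2)$ vanishes at $\xi$ with probability at most $n(m-2)/N$, by the Schwartz–Zippel lemma. So a strong $P$ tensor is rejected with probability at most $\delta$. If the Jacobian is known to be everywhere a $P_0$ matrix, Step 2 is unnecessary, and the test uses as many numerical determinants as the classical test for matrices. For $n=2$, Step 2 is a univariate sign test.

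### 3.3. The complexity of recognition

We now show that Step 2 is hard in general. A form $B(x,z)$ is *biquadratic* if it is a quadratic form in each of $x$ and $z$. Let $\|B\|_1$ denote the sum of the absolute values of the coefficients of $B$. The first lemma uses repeated squaring to encode a doubly exponentially small number, as in [19].

**Lemma 3.5.** *From an instance of the problem in Theorem 2.7 one can compute, in polynomial time, a biquadratic form $B$ with nonnegative rational coefficients and $\|B\|_1\le1$ such that:*

(i) *if the instance is infeasible, then $B\ge0$ everywhere;*

(ii) *if it is feasible, then $B(\bar x,\bar z)<0$ for some $\bar x>0$ and some $\bar z$.*

*Proof.* Let $p_i(\xi)$ be the given polynomials. The quadratic forms
$$t^2p_i(\xi/t),\qquad\|\xi\|^2+s^2-t^2\tag{2}$$
have a nonzero common zero exactly when the instance is feasible. Let $L$ be their encoding length, and put $N=\pi(L)$ and $\eta_j=8^{-2^j}$. With new variables $y=(y_0,\dots,y_N)$ and $s'$, add the forms
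$$16\|y\|^2+s'^2-t^2,\qquad 8ty_0-t^2,\qquad ty_j-y_{j-1}^2\quad(j\in[N]).\tag{3}$$
Let $w$ collect all the variables. Denote the forms (2) and (3) by $g_1,\dots,g_M$, and put $g_0(w)=ty_N$.

In the feasible case, take $t=1$ and $y_j=\eta_j$. Since $16\sum_j\eta_j^2<1$, we obtain a common zero $\bar w$ of $g_1,\dots,g_M$ with $g_0(\bar w)\ne0$.

In the infeasible case we claim that
$$|g_0(w)|\le3E\quad\text{for all }w,\qquad\text{where }E=\max_{i\in[M]}|g_i(w)|.\tag{4}$$
This is trivial for $t=0$, so by homogeneity assume $t=1$. Then $16\|y\|^2\le1+E$. If $E\ge1$, this gives $|y_N|\le E$. If $E<1$, it gives $|y_j|\le3/8$ for all $j$. Then $|y_0-\eta_0|\le E/8$ and
$$|y_j-\eta_j|\le E+|y_{j-1}^2-\eta_{j-1}^2|\le E+\tfrac12|y_{j-1}-\eta_{j-1}|.$$
Hence $|y_N|\le\eta_N+2E$. Since $\|(t,\xi,s)\|\ge1$, Theorem 2.8 gives $E\ge\eta_N$. This proves (4).

Let $g_i(u,v)$ be the symmetric bilinear form of $g_i$. Compute an integer $\Gamma$ with $|g_i(u,v)|\le\Gamma\|u\|\|v\|$ for $0\le i\le M$, and define
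$$b(u,v)=18\sum_{i=1}^Mg_i(u,v)^2+32\Gamma^2\big(\|u\|^2\|v\|^2-(u^\top v)^2\big)-g_0(u,v)^2.$$
In the feasible case $b(\bar w,\bar w)<0$. In the infeasible case, let $\|u\|=1$ and write $v=\lambda u+h$ with $h\perp u$. By (4),
$$|g_0(u,v)|\le3\max_{i\in[M]}|\lambda g_i(u)|+\Gamma\|h\|\le3\max_{i\in[M]}|g_i(u,v)|+4\Gamma\|h\|.$$
Since $\|h\|^2=\|v\|^2-(u^\top v)^2$, squaring gives $b\ge0$.

Finally, for $x=(x',x'')$ and $z=(z',z'')$, let $B$ be a positive rational multiple of
$$b(x'-x'',z'-z'')+\Lambda(e^\top x)^2(e^\top z)^2.$$
Here $\Lambda$ is the largest absolute value of a coefficient of the first term, and the multiple is chosen so that $\|B\|_1\le1$. All coefficients of $B$ are nonnegative, and (i) holds. For (ii), choose $\bar x>0$ with $\bar x'-\bar x''=\bar w$, and take $\bar z=(\bar w/2,-\bar w/2)$. ∎

The next lemma extends the quartic construction of [1] to forms of every even degree.

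**Lemma 3.6.** *Let $m=2r+4$ with $r\ge0$ an integer, and let $B$ be biquadratic with $\|B\|_1\le1$. Put*
$$f_B(x,z)=\|x\|^{2r}B(x,z)+4m\|x\|^{2r}\|z\|^4+64m^3\big(\|x\|^m+\|z\|^m\big).$$
*If $B\ge0$, then $f_B$ is convex. If $B(\bar x,\bar z)<0$, then the second derivative of $f_B$ at $(\bar x,0)$ in the direction $(0,\bar z)$ is negative.*

*Proof.* That second derivative equals $2\|\bar x\|^{2r}B(\bar x,\bar z)$, which proves the last claim.

Suppose that $B\ge0$. Let $a=\|x\|$ and $c=\|z\|$, and let primes denote derivatives in a direction $(u,v)$. By continuity we may assume $a,c>0$. Put
$$T_1=a^{2r+2}\|u\|^2,\quad T_2=a^{2r}c^2\|v\|^2,\quad T_3=ra^{2r-2}c^4\|u\|^2,\quad T_4=c^{2r+2}\|v\|^2.$$
For integers $j\ge0$ we have $|(a^{2j})'|\le2ja^{2j-1}\|u\|$ and $(a^{2j})''\ge2ja^{2j-2}\|u\|^2$, and likewise for $c$. In particular,
$$(a^m+c^m)''\ge4(T_1+T_4).\tag{5}$$

Next,
$$(a^{2r}c^4)''\ge4T_2+2T_3-16ra^{2r-1}c^3\|u\|\|v\|.$$
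For $r\ge1$, the product $a^{2r-1}c^3\|u\|\|v\|$ is at most $\sqrt{T_1T_2}$ if $c\le a$, and at most $\sqrt{T_3T_4}$ if $a\le c$. We also have $16r\sqrt{T_1T_2}\le T_2+64r^2T_1$ and $16r\sqrt{T_3T_4}\le T_3+64r^2T_4$. Hence, for all $r\ge0$,
$$(a^{2r}c^4)''\ge T_2+T_3-16m^2(T_1+T_4).\tag{6}$$

Finally, $\|B\|_1\le1$ gives
$$|B'|\le2ac^2\|u\|+2a^2c\|v\|,\qquad B''\ge2B(u,z)+2B(x,v)-8ac\|u\|\|v\|.$$
Using $B\ge0$ and $(a^{2r})''\ge0$, we obtain
$$(a^{2r}B)''\ge-8(r+1)\sqrt{T_1T_2}-8r\sqrt{T_1T_3}\ge-4m(T_1+T_2+T_3).\tag{7}$$
Combining (5), (6) and (7) yields $f_B''\ge(192m^3-4m)T_1+192m^3T_4\ge0$. ∎

**Theorem 3.7.** *Fix an even $m\ge4$. Let $\mathscr C$ be a class of tensors of order $m$ that contains all symmetric strictly positive definite tensors. Suppose that each member of $\mathscr C$ has at least one of the following properties:*

(i) *it is globally uniquely solvable;*

(ii) *the matrix (1) is nonsingular at every $(x,y)>0$.*

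*Then deciding whether a rational tensor belongs to $\mathscr C$ is $\forall\mathbb R$-hard. This remains true for symmetric, entrywise nonnegative, positive definite tensors within any fixed positive distance of $\mathcal I$. In particular, recognizing strong $P$ tensors of order $m$ is $\forall\mathbb R$-complete.*

*Proof.* Given an instance of the problem in Theorem 2.7, construct $B$ and $f_B$ as above. Write $w=(x,z)$, and let $\mathcal A$ be the symmetric tensor of the form
$$p(w)=\sum_iw_i^m+\epsilon f_B(w),\qquad\epsilon>0.$$
Its entries are nonnegative. Since $|f_B(w)|\le\|f_B\|_1\sum_iw_i^m$, a small rational $\epsilon$ of polynomial encoding length makes $\mathcal A$ positive definite and as close to $\mathcal I$ as required. For fixed $m$, the construction takes polynomial time.

Suppose that the instance is infeasible. Then $f_B$ is convex, so $p$ is strictly convex. Thus $\mathcal A$ is strictly positive definite and belongs to $\mathscr C$.

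Suppose that the instance is feasible. The sum $\sum_i w_i^m$ contributes nothing to the second derivative at $(\bar x,0)$ in the direction $(0,\bar z)$. By Lemma 3.6 and continuity, there is a point $w^*>0$ at which $J(w^*)=\nabla^2p(w^*)/m$ has an eigenvalue $-\lambda<0$. Let $v$ be a corresponding eigenvector. At $(w^*,\lambda w^*)$, the matrix (1) annihilates $(v,-\lambda v)$. So (ii) fails.

Now put $q=-F(w^*)$. Then $w^*$ solves TCP$(\mathcal A,q)$, but it is not a local minimizer of $p(w)/m+q^\top w$. This function attains its minimum on the nonnegative orthant. By the first-order optimality conditions, a minimizer is a second solution of TCP$(\mathcal A,q)$. So (i) fails too, and $\mathcal A\notin\mathscr C$.

This proves hardness. The strong $P$ tensors form such a class by Theorem 2.4. Their definition is a universal sentence of polynomial size, so their recognition lies in $\forall\mathbb R$. ∎

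The construction also rules out an exact semidefinite test, with no complexity assumption. A *spectrahedral shadow* is a linear image of the solution set of a linear matrix inequality.

**Corollary 3.8.** *For even $m\ge4$ and $n\ge12$, the symmetric strong $P$ tensors in $\mathbb R^{[m,n]}$ do not form a spectrahedral shadow.*

*Proof.* Let $x,z\in\mathbb R^6$ be the first twelve coordinates of $w\in\mathbb R^n$. The symmetric tensor of $\sum_iw_i^m+f_B(x,z)$ depends affinely on $B$. For $\|B\|_1\le1$, Lemma 3.6 and Theorem 2.3 show that it is a strong $P$ tensor exactly when $B\ge0$.

Spectrahedral shadows are preserved by affine preimages, intersections with polyhedra, conic hulls and duality [16]. If the corollary failed, the cone of nonnegative Hermitian biquadratic forms on $\mathbb C^3\times\mathbb C^3=\mathbb R^6\times\mathbb R^6$ would therefore be a spectrahedral shadow. So would the trace-one section of its dual, which is the set of separable states on $\mathbb C^3\otimes\mathbb C^3$. Fawzi [9] proved that this set is not a spectrahedral shadow. ∎

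## 4. Examples

The first two examples apply the criterion. The third shows that its hypotheses are needed.

**Example 4.1.** Let $m\ge4$ be even, and let $F(x)=C(Mx)^{[m-1]}$. Here $C$ and $M$ are $n\times n$ matrices, $M$ is invertible, and the power is taken entrywise. By the Cauchy–Binet formula,
$$\Delta_\alpha(x)=(m-1)^{|\alpha|}\sum_{|\beta|=|\alpha|}\kappa_{\alpha\beta}\prod_{j\in\beta}(Mx)_j^{m-2},\qquad\kappa_{\alpha\beta}=\det C_{\alpha\beta}\det M_{\beta\alpha}.$$
Taking $Mx$ to be the indicator vector of $\beta$ shows that $\Delta_\alpha\ge0$ exactly when all $\kappa_{\alpha\beta}\ge0$. If $\kappa_{\alpha\beta}>0$, no row of $M_{\beta\alpha}$ is zero, so the corresponding term is not identically zero on $\mathbb R^\alpha$.

Hence the tensor is a strong $P$ tensor if and only if all $\kappa_{\alpha\beta}\ge0$ and $CM$ is a $P$ matrix. This condition does not depend on $m$.

The choice $C=M^\top D$, with $D$ positive diagonal, gives the diagonalizable and positive definite tensors. We thus recover [14, Theorem 3.7] without requiring the Jacobian to be nonsingular. The choice $M=I$ covers Examples 3.2, 4.2 and 4.3 of [14].

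**Example 4.2.** Let $\mathcal A_\tau\in\mathbb R^{[4,2]}$ be given by
$$F(x)=\big(x_1^3+x_1x_2^2+\tau x_2^3,\ \ x_2^3+x_1^2x_2+\tau x_1^3\big)^\top.$$
The principal minors are $3x_1^2+x_2^2$, $x_1^2+3x_2^2$ and
$$3\big(\|x\|^2-3\tau x_1x_2\big)\big(\|x\|^2+\tau x_1x_2\big).$$
By Theorem 3.4, $\mathcal A_\tau$ is a strong $P$ tensor exactly when $|\tau|\le2/3$. The endpoints are included, which cannot happen for an affine family of matrices, since $P$ matrices form an open set. By comparison, $\mathcal A_\tau x^4=\|x\|^2(\|x\|^2+\tau x_1x_2)$ is positive definite exactly when $|\tau|<2$.

**Example 4.3.** Put $u=x_1-x_2$ and
$$G(x)=\big(u,\ -u+\chi(u)\psi(x_2)\big)^\top.$$
The principal minors are $1$, $1-\chi'\psi+\chi\psi'$ and $\chi\psi'$.

Take $\chi(u)=u^2/(1+u^2)$ and $\psi(t)=t/\sqrt{1+t^2}$. Then $|\chi'\psi|<1$, so the first two minors are positive. The third is nonnegative and vanishes only where $x_1=x_2$. Yet $G$ vanishes on this whole line. Thus Theorems 3.2 and 3.3 fail for real analytic semialgebraic maps of $\mathbb R^2$.

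With $\chi(u)=u^2$ and $\psi(t)=t$, the same happens for a polynomial map on the square $(-1/2,1/2)^2$. So $\mathbb R^n$ cannot be replaced by an arbitrary box.

## 5. Conclusion

Starting from the question of Liu and Wang [14], we characterized strong $P$ tensors by the principal minors of their Jacobian. Each minor must be nonnegative and must not vanish identically on its own coordinate subspace. When the Jacobian is everywhere a $P_0$ matrix, this restores the classical equivalence between principal minors, the $P$ property and unique solvability.

The nonvanishing conditions can be checked, with high probability, by evaluating determinants. The nonnegativity conditions make recognition $\forall\mathbb R$-complete in every fixed even order at least four, so there is no general polynomial-time test unless $\mathrm P=\exists\mathbb R$. Two questions remain open here: whether Step 1 of Algorithm 3.1 can be derandomized at comparable cost, and which structured tensors admit a polynomial-time Step 2.
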